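# Tracking Nash Equilibria of Smooth Time-Varying Games under an Error Bound: Three Players Are Easier than Four

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-varying game, players who see only their own gradients try to stay close to a moving Nash equilibrium. Known bounds on the distance to equilibrium rely on strong monotonicity or on a contraction property. We determine the optimal rates, up to logarithmic factors, without either condition. We assume exact gradient feedback, smooth costs that are convex in each player's own action, a bounded number of equilibria, and a uniform error bound. The games may otherwise change arbitrarily. For a fixed number of players and a fixed dimension, a randomized decentralized algorithm attains cumulative squared distance $\widetilde O(1+T^{1/3}P_T^{2/3})$ without knowing the path length $P_T$ of the equilibrium set. With unique equilibria and at most three players, the rate improves to $\widetilde O(1+P_T)$. With four players, the first rate is optimal even for unique equilibria and scalar actions. Randomization is necessary, and so are constants exponential in the dimension.

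## 1. Introduction

Markets, auctions and networks change while their participants are still learning. A basic question is whether these participants, each reacting to her own feedback, can follow the resulting sequence of Nash equilibria.

The answer is positive for strongly monotone games. Duvocelle et al. (2023) bounded the cumulative squared distance to equilibrium in terms of the horizon $T$ and the path length $P_T$ of the equilibria. Yan et al. (2023) improved their bound to $\widetilde O(1+T^{1/3}P_T^{2/3})$ and removed the need to know $P_T$. That guarantee has a notable feature: the games may change completely in every round, provided that their equilibria move slowly.

We ask whether this feature depends on monotonicity. Many games of interest are not monotone, and for general-sum games existing work tracks correlated or coarse correlated equilibria instead (Anagnostides et al., 2023; Crippa et al., 2025). Even in a fixed game with a unique equilibrium, a broad class of uncoupled dynamics fails to converge (Hart & Mas-Colell, 2003).

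We keep only one consequence of smoothness and strong monotonicity, an *error bound*: far from every equilibrium, some player has a large projected gradient. This says nothing about the direction of that gradient. It allows several equilibria, as well as equilibria that repel gradient play. For smooth games with this property and a bounded number of equilibria, we prove three results.

*(i)* Any fixed number of players can attain error $\widetilde O(1+T^{1/3}P_T^{2/3})$ without communicating, observing each other's actions, or knowing $P_T$.

*(ii)* If the equilibria are unique, two or three players can attain $\widetilde O(1+S_T)$, where $S_T\le P_T$ is the squared path length. Up to logarithms, this is the rate known for smooth strongly monotone games (Hadiji et al., 2024).

*(iii)* Four players cannot. Every decentralized algorithm suffers $\Omega(T^{1/3}P^{2/3})$ on some sequence with unique equilibria and $P_T\le P$, for any $1\le P\le T$.

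For example, when $P=1$ the optimal error is polylogarithmic in $T$ for three players and $\widetilde\Theta(T^{1/3})$ for four.

**Table 1.** Tracking error of decentralized players. $V_T$ is the gradient variation of Yan et al. (2023). In the last three rows, the number of players $N$, the dimension and the conditioning are fixed.

| Setups | Works | Tracking error |
|---|---|---|
| Strongly monotone | Duvocelle et al. (2023) | $O(\sqrt T+T^{2/3}P_T^{1/3})$ |
| Strongly monotone | Yan et al. (2023) | $\widetilde O(1+T^{1/3}P_T^{2/3})$ |
| Strongly monotone, smooth | Yan et al. (2023) | $O(\sqrt{(1+V_T+P_T)(1+P_T)})$ |
| Strongly monotone, smooth | Hadiji et al. (2024) | $O(1+S_T)$ |
| Error bound, smooth, boundedly many equilibria | **Theorem 2** | $\widetilde O(1+T^{1/3}P_T^{2/3})$ |
| Error bound, smooth, unique equilibrium, $N\le3$ | **Theorem 3** | $\widetilde O(1+S_T)$ |
| Error bound, smooth, unique equilibrium, $N\ge4$ | **Theorem 4** | $\Omega(T^{1/3}P^{2/3})$ |

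Our algorithms are randomized, and their constants are exponential in the dimension. Propositions 1 and 3 show that neither can be avoided. Because we need smoothness, Theorem 2 does not subsume the non-smooth bound of Yan et al. (2023).

**Techniques.** We build on trial-and-error learning (Foster & Young, 2006; Germano & Lugosi, 2007; Young, 2009), where satisfied players hold still and dissatisfied players experiment. A fixed-point argument shows that the dissatisfied players can always unsettle a satisfied coalition that is in the wrong place. The argument applies to each round separately, so it survives arbitrary changes of the game. The rate then depends on how far the dissatisfied players must move. If either side is a single player, convexity makes a short move sufficient. With two players on each side, a move of constant length can be necessary.

Section 2 sets up the problem. Sections 3 and 4 give the upper bounds, Section 5 gives the lower bounds, and Section 6 concludes. Related work and proofs are in the appendices.

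## 2. Problem Setup

### 2.1. Time-Varying Games with an Error Bound

There are $T\ge2$ rounds and $N\ge2$ players. Player $i$ acts in a compact convex set $\mathcal X_i\subset\mathbb R^d$ of diameter at most one, and $\mathcal X=\prod_i\mathcal X_i$. Her cost $u_{t,i}$ in round $t$ is convex and differentiable in her own action. After the joint action $x_t$ is played, she observes only $v_{t,i}(x_t)$, where $v_{t,i}=\nabla_{x_i}u_{t,i}$.

An algorithm is *decentralized* if each player's action depends only on the round number, her own history and her own random bits. The environment may choose each game using the entire past, but not the random bits of the current round.

We write $\|\cdot\|$ for the Euclidean norm. For a coalition $C$, let $|x_C|=\max_{i\in C}\|x_i\|$, which is zero for $C=\emptyset$. Distances between joint actions, including the Hausdorff distance $d_H$, use $|\cdot|$. Using the Euclidean norm would change only factors depending on $N$.

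The *residual* of player $i$ is
$$F_{t,i}(x)=x_i-\Pi_{\mathcal X_i}[x_i-v_{t,i}(x)].$$
She can compute it from her feedback. The zeros of $F_t$ form the nonempty set $E_t$ of Nash equilibria. The tracking error is
$$\text{Dist-Err}=\sum_{t=1}^T\operatorname{dist}(x_t,E_t)^2 .$$

**Assumption 1 (Smoothness).** $|v_t(x)-v_t(y)|\le L|x-y|$ for all $t,x,y$.

**Assumption 2 (Error Bound).** Each $E_t$ has at most $M$ points, and $|F_t(x)|\ge\mu\operatorname{dist}(x,E_t)$ for all $t,x$.

Smooth strongly monotone games satisfy Assumption 2 with $M=1$ (Lemma 4). Every finite game whose equilibria are regular satisfies it for some $M$ and $\mu$, because the residual has a nonsingular Jacobian at each equilibrium. Such games are generic (Harsanyi, 1973). We require the constants to be uniform in $t$.

Put $\kappa=\max\{2+L,1/\mu\}$. Then $F_t$ is $\kappa$-Lipschitz and
$$\operatorname{dist}(x,E_t)/\kappa\le|F_t(x)|\le\kappa\operatorname{dist}(x,E_t).\tag{2.1}$$
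The players know $T,N,d,M,\kappa$ and a confidence parameter $\delta\in(0,1)$. The notation $O(\cdot)$ hides factors depending on $N,d,M,\kappa$, and $\widetilde O(\cdot)$ also hides powers of $\log(T/\delta)$.

### 2.2. Non-Stationarity Measures

We use the path length and the squared path length,
$$P_T=\sum_{t=2}^Td_H(E_t,E_{t-1}),\qquad S_T=\sum_{t=2}^Td_H(E_t,E_{t-1})^2\le P_T .$$
When $E_t=\{x_t^\star\}$, these are the usual quantities.

**Remark 1.** With several equilibria, it is not enough that one of them moves slowly. Take three players acting in $[-\frac12,\frac12]$. Their costs are half the squared distances to the respective targets $x_2$, $\Pi_{\mathcal X_2}[2x_1]$ and $\xi_t(x_1-\sigma/2)/2$, where $\sigma,\xi_1,\xi_2,\dots$ are independent uniform signs. Then $(\sigma/2,\sigma/2,0)$ is always an equilibrium. However, the first two players never learn $\sigma$, and the other two equilibria have an unpredictable third coordinate. The expected error is therefore $\Omega(T)$. ¶

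## 3. Fast Rates for Any Number of Players

Section 3.1 explains why existing methods do not apply. Sections 3.2 and 3.3 develop a procedure for finding an equilibrium, and Section 3.4 decides when to run it.

### 3.1. Reviewing Existing Methods

Yan et al. (2023) use strong monotonicity to bound the tracking error by a sum of dynamic regrets. Hadiji et al. (2024) use a one-step contraction. Both approaches give deterministic algorithms, and no deterministic decentralized algorithm works in our class.

**Proposition 1.** *For every deterministic decentralized algorithm, there is a sequence of two-player zero-sum games on $[-\frac12,\frac12]^2$, satisfying Assumptions 1 and 2 with $L=2$, $\mu=1/16$ and $M=1$, such that $P_T=0$ and $\text{Dist-Err}\ge T/16$.*

The proof is in Appendix B. The obstacle is that a player can be far from equilibrium and still see a zero gradient in every round.

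### 3.2. Verifying an Action without Communication

The other players can expose such a mistake.

**Proposition 2.** *Under Assumptions 1 and 2, for every round $t$, nonempty coalition $C$ and actions $z_C$, there is $w\in\mathcal X$ with $w_C=z_C$ and $|F_{t,C}(w)|\ge\operatorname{dist}(w,E_t)/\kappa$.*

Indeed, with $z_C$ fixed, Brouwer's theorem gives actions for the remaining players at which their residuals vanish. The whole residual in (2.1) then falls on $C$.

We call $w$ a *witness*. It changes with the game, so the players search for it at random.

Given integers $q$ and $m$ specified below, set
$$\rho_h=q^{-h},\qquad \varepsilon=\frac{\delta}{(N+M)T^3},\qquad H=N\lceil m^N\ln(1/\varepsilon)\rceil.\tag{3.1}$$
Let $\mathcal N_{i,h}$ be a maximal $\rho_h$-separated subset of $\mathcal X_i$. Every point of $\mathcal X_i$ is within $\rho_h$ of it. A ball of radius $R\ge\rho_h$ contains at most $(3R/\rho_h)^d$ of its points.

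> **Algorithm 1.** Test of order $h$ for player $i$ ($H$ rounds)
>
> **Input:** trial action $z_i$, finite pool $\mathcal P_i\subset\mathcal X_i$.
>
> 1. Start *calm*, and play $z_i$ while calm.
> 2. On observing $\|F_{t,i}(x_t)\|>\rho_h$, become *alarmed*. In each remaining round, play a fresh uniform point of $\mathcal P_i$.
> 3. *Pass* if still calm at the end, and *fail* otherwise.

If $z$ is very close to equilibrium, everyone passes. Conversely, if the pools contain approximations of the witnesses, alarms spread until the players who remain calm are jointly close to an equilibrium. A player can therefore trust her own pass without knowing who else passed.

### 3.3. Locating and Selecting an Equilibrium

A witness at distance $R$ from equilibrium only needs to be hit with precision proportional to $R$. A constant number of pool points per scale thus suffices, and the pools can be built from coarse scales to fine ones. In the rest of Section 3, set
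$$q=\lceil6\kappa^2\rceil,\quad J=NM^2+1,\quad Q=q^{4J},\quad \bar\jmath=\lceil\log_Q\sqrt T\rceil,$$
$$K=4J\bar\jmath,\quad m=KM(3q^4)^d,\quad B=K^2H^2 .$$

Each player keeps an *incumbent* action $y_i$. It is updated in *sweeps*, during each of which she is either asleep or awake.

> **Algorithm 2.** Sweep of depth $k\in\{4,8,\dots,K\}$ for player $i$ ($(kH+1)H$ rounds)
>
> **If asleep:** play $y_i$ throughout. Call the player *disturbed* if she ever sees a residual of norm above $\rho_k$.
>
> **If awake:** set $\mathcal P_i=\mathcal G_{i,0}=\mathcal N_{i,2}$ and do the following.
>
> 1. *Survey.* For $h=0,\dots,k-2$:
>    - Run $H$ tests of order $h$, each with a fresh uniform $z_i\in\mathcal P_i$.
>    - Let $\mathcal L_{i,h}$ be the set of trial actions that passed.
>    - Let $\mathcal G_{i,h+1}$ be the points of $\mathcal N_{i,h+3}$ within $3\rho_{h+1}$ of $\mathcal L_{i,h}$, and add them to $\mathcal P_i$.
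> 2. *Settlement.* Run one test of order $k$ and then $H$ tests of order $k-3$, each with $z_i=y_i$. After each failure, replace $y_i$ by a uniform point of $\mathcal L_{i,k-2}$, if this set is nonempty.

The survey tells each player her own components of the equilibria that are compatible with the sleepers. The settlement makes the players choose components of the same equilibrium.

Call $k$ a *gap depth* for a finite set $E\subset\mathcal X$ if no distance $\|e_i-e_i'\|$ with $e,e'\in E$ and $i\in[N]$ lies in $(\rho_k,\rho_{k-4}]$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Let $E\subset\mathcal X$ be a set of at most $M$ points, fixed at the start of a sweep whose depth $k$ is a gap depth for $E$. Suppose the environment keeps $d_H(E_t,E)\le\rho_k$ during the sweep. Except with probability $(kH+1)(N+M)\varepsilon$, either a sleeper is disturbed or the sweep ends with $\operatorname{dist}(y,E)\le5\kappa\rho_{k-2}$.*

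The proof is in Appendix C.1.

### 3.4. Adapting to Unknown Non-Stationarity

Awake players move far from equilibrium, so they should wake rarely. We check accuracy $r$ about once in every $r^{-2}$ blocks of time, and nobody wakes if the incumbent passes the check.

> **Algorithm 3.** Tracking algorithm for player $i$
>
> **Initialize:** any $y_i\in\mathcal X_i$. For blocks $b=1,2,\dots$ of $B$ rounds each:
>
> 1. Let the *level* of the block be the largest $j\le\bar\jmath$ such that $Q^{2j}$ divides $b$.
> 2. Start asleep, and run sweeps of depths $4Jj,4Jj-4,\dots,4$ (none if $j=0$). If disturbed in a sweep, be awake in all later sweeps of the block.
> 3. Play $y_i$ for the rest of the block.

Put $\Lambda=B\bar\jmath=O(\log^{2N+5}(T/\delta))$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 3 satisfies the following for every interval $I=[t_0,t_1]$:*
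$$\sum_{t\in I}\operatorname{dist}(x_t,E_t)^2\le3Q^4\big(\Lambda+|I|\,r_I^2\big),\qquad r_I=\max_{t\in I}d_H(E_t,E_{t_0}).$$

**Theorem 2 (Main Result).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 3 satisfies*
$$\text{Dist-Err}\le3Q^4\big(\Lambda+2\Lambda^{2/3}T^{1/3}P_T^{2/3}\big)=\widetilde O\big(1+T^{1/3}P_T^{2/3}\big),$$
*without knowing $P_T$.*

The proofs are in Appendices C.2 and C.3.

**Remark 2.** If the equilibrium set changes at most $s$ times, Theorem 1 gives error $\widetilde O(1+s)$, however the games vary in between. Each player uses only one bit of her feedback per round, namely whether her residual exceeds a threshold. ¶

## 4. Faster Rates for at Most Three Players

In this section each game has a unique equilibrium $x_t^\star$.

### 4.1. Witnesses Can Be Found Locally

The witness of Proposition 2 may be far from equilibrium even when $z_C$ is nearly correct. The following condition provides a nearby one. Call a coalition $A$ *monotone* if $x_A\mapsto v_{t,A}(x_A,x_{-A})$ is a monotone map for every $x_{-A}$.

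**Assumption 3.** In every round, whenever the players are split into two nonempty coalitions, at least one of the two is monotone.

A single player is monotone because her cost is convex. Hence **Assumption 3 always holds when $N\le3$**. It also holds in monotone games with any number of players.

**Lemma 2.** *Suppose Assumptions 1–3 hold with $M=1$, and let $\gamma=12N^{3/2}\kappa^2$. For every round $t$, nonempty coalition $C$ and actions $z_C$, put $\Delta=|z_C-x^\star_{t,C}|$. There is $w\in\mathcal X$ with*
$$w_C=z_C,\qquad|w-x_t^\star|\le\gamma\Delta,\qquad|F_{t,C}(w)|\ge\Delta/\gamma .$$

The proof, in Appendix D.1, adds a small quadratic term to the costs of the monotone side. If the other players are monotone, we pull them toward the equilibrium. If $C$ is monotone, we pull it toward its mistaken actions, and the equilibrium of the modified game supplies the other players' part of the witness.

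### 4.2. Tracking with Local Experiments

Experiments can now stay at the scale of the current error, so nobody needs to sleep. Use (3.1) with
$$q=\lceil5\gamma^2\rceil,\quad m=(3q^5)^d,\quad K=\lceil\log_qT\rceil,\quad B=K(H+1)H .$$

> **Algorithm 4.** Local tracking algorithm for player $i$
>
> **Initialize:** any $y_i\in\mathcal X_i$. In each block of $B$ rounds, for stages $k=0,\dots,K-1$:
>
> 1. Let $\mathcal P_i$ be the points of $\mathcal N_{i,k+4}$ within $\rho_{k-1}$ of $y_i$.
> 2. Run a test of order $k+3$ with $z_i=y_i$.
> 3. Run $H$ tests of order $k+2$. If step 2 was passed, use $z_i=y_i$. Otherwise draw each $z_i$ uniformly from the points of $\mathcal P_i$ within $2\rho_k$ of $y_i$.
> 4. Set $y_i$ to the last trial action that passed in this stage, if any.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $M=1$. If $N\le3$, or more generally if Assumption 3 holds, then with probability at least $1-\delta$ Algorithm 4 satisfies*
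$$\text{Dist-Err}=O\big((1+S_T)\log^6(T/\delta)\big),$$
*without knowing $S_T$.*

The proof is in Appendix D.2.

## 5. Lower Bounds

Four players can be split into two pairs, neither of which is monotone. This changes the optimal rate.

**Theorem 4.** *There are absolute constants $L_0\ge1$ and $\mu_0\in(0,1]$ with the following property. Let $N\ge4$, $\mathcal X_i=[-\frac12,\frac12]$ and $1\le P\le T$. For every decentralized algorithm, even one with shared random bits, there is a fixed sequence of games satisfying Assumptions 1 and 2 with $(L,\mu,M)=(L_0,\mu_0,1)$, such that $P_T\le P$ and*
$$\mathbb E[\text{Dist-Err}]\ge2^{-12}\,T^{1/3}P^{2/3}.$$

In the construction, the equilibrium action of one pair is $r$ or $-r$. While play stays in a fixed disc, that pair's feedback has the same law in both cases. Whatever the other pair learns, it can pass this on only by leaving the disc. The players must therefore pay either $r^2$ per round for ignorance or a constant for a message.

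**Corollary 1.** *Fix $N$, $L\ge L_0$, $\mu\le\mu_0$, $M=1$ and $\mathcal X_i=[-\frac12,\frac12]$. For $1\le P\le T$, the minimax expected error of decentralized algorithms, over sequences satisfying Assumptions 1 and 2 with $P_T\le P$, is*
$$\widetilde\Theta(P)\ \text{ if }N\le3,\qquad\widetilde\Theta(T^{1/3}P^{2/3})\ \text{ if }N\ge4 .$$

Finally, the constants must grow exponentially with the dimension.

**Proposition 3.** *For every $d\ge2$ and every algorithm, even one whose players share all feedback, there is a sequence of two-player games on Euclidean balls in $\mathbb R^d$ with $P_T=0$ and $\mathbb E[\text{Dist-Err}]\ge2^{-13}\min\{T,2^{d-1}\}$. The games satisfy Assumptions 1 and 2 with $M=1$ and absolute constants $L,\mu$.*

The proofs are in Appendix E.

## 6. Conclusion and Future Directions

In smooth games with boundedly many equilibria, an error bound is enough for decentralized players to track Nash equilibria. With unique equilibria, the optimal error is nearly linear in the path length for at most three players, and of order $T^{1/3}P_T^{2/3}$, up to logarithms, for four or more.

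Our algorithms identify these rates but are not practical. They have large constants, assume that every player follows the rule, and carry no regret guarantee against deviators. We leave open the optimal rates under noisy feedback, and which natural non-monotone classes admit polynomial dependence on the dimension.

## A. Related Work

**Time-varying games.** Our feedback model and performance measure are those of Yan et al. (2023). The closest result beyond strong monotonicity is that of Hadiji et al. (2024), who prove an $O(1+S_T)$ bound for any update that contracts toward the equilibrium. This covers some non-monotone games, but Proposition 1 excludes a deterministic decentralized update of this kind for our class. Zhang et al. (2022) study zero-sum games and set distance tracking aside in their Remark 2. Anagnostides et al. (2023) bound equilibrium gaps in zero-sum and potential games, with bounds that involve the variation of the payoffs. We know of no earlier distance bound for the general class considered here.

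**Uncoupled learning in a fixed game.** Random search avoids the impossibility theorem of Hart & Mas-Colell (2003); see Foster & Young (2006), Hart & Mas-Colell (2006), Germano & Lugosi (2007) and Young (2009). The idea that searching players unsettle satisfied ones comes from this literature. Our contribution is a quantitative multiscale version that tolerates a new game in every round, together with its optimal cost. Hart & Mas-Colell (2006) also find a difference between two and three players, for reaching pure equilibria with one period of recall. Our separation concerns rates and allows unlimited memory. Toonsi & Shamma (2023) stabilize mixed equilibria locally, using dynamics designed for the given game.

**Tools.** The schedule in Algorithm 3 is modeled on the geometric intervals of strongly adaptive learning (Daniely et al., 2015). Our lower bounds turn fixed-point problems into imitation games, following McLennan & Tourky (2005) and Babichenko (2016). Proposition 3 is in the spirit of Hirsch et al. (1989).

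## B. Proof of Proposition 1

*Proof.* For a sign $\sigma$, let $e=(\sigma/4,0)$ and $h=x-e$. For $|\phi|\le\pi/2$, take
$$u_1=-u_2=\tfrac12(h_1^2-h_2^2)\cos\phi-h_1h_2\sin\phi .$$
Then $v=v(x)$ is the rotation of $h$ by $\phi$. Hence Assumption 1 holds with $L=2$, and we have $\langle v,h\rangle\ge0$ and $\|v\|=\|h\|\le\sqrt2$.

For $h\ne0$, put $f=F(x)$, $p=x-f$ and $y=e-v/(4\|v\|)\in\mathcal X$. The projection inequality $\langle v-f,p-y\rangle\le0$ gives
$$\|v\|/4-\sqrt2\|f\|\le\langle v,p-y\rangle\le\sqrt2\|f\| .$$
Thus $|h|\le16|f|$, which is Assumption 2.

Since the algorithm is deterministic, $x_t$ can be computed in advance. Choose $\phi_t$ with $v_{t,1}(x_t)=h_1\cos\phi_t-h_2\sin\phi_t=0$. Player 1 then takes the same actions for both values of $\sigma$. For one of the two values, $\sum_t(x_{t,1}-\sigma/4)^2\ge T/16$. ∎

## C. Analysis for Section 3

### C.1. Proof of Lemma 1

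*Proof.* Let $Z$ be the set of sleepers. In each test, put $z_Z=y_Z$, and let $C$ be the current set of players who are calm or asleep. Define
$$E^i=\{e_i:e\in E\},\qquad E(h)=\{e\in E:|e_Z-y_Z|\le\rho_h\}.$$
We stop the analysis if a sleeper is disturbed. Each exceptional probability below is conditional on there having been no earlier disturbance or exceptional event.

Let $(\mathrm G_h)$ be the following statement about every awake player $i$:

- $\mathcal G_{i,h}$ has at most $M(3q^4)^d$ points.
- If $e\in E(h)$, $w_i\in\mathcal X_i$ and $\|w_i-e_i\|\le\rho_h$, then $\mathcal G_{i,h}$ has a point within $\rho_{h+2}$ of $w_i$.

The statement $(\mathrm G_0)$ follows from the net properties.

**Step 1: tests are reliable.** Consider a test of order $h\le k$. Suppose the pools consist of $\mathcal G_{i,0},\dots,\mathcal G_{i,g}$, where $h-1\le g\le k-1$ and $(\mathrm G_0),\dots,(\mathrm G_g)$ hold. Each pool then has at most $m$ points. Call $C$ *wrong* if
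$$\min_{e\in E}|z_C-e_C|>4\kappa\rho_h .$$

Suppose $C$ is wrong in round $t$. Take $w$ from Proposition 2, and let $e\in E$ be nearest to $w$. Then $R=|w-e|$ satisfies $4\kappa\rho_h<R\le1$. Choose $n\ge0$ with $\rho_{n+1}<R\le\rho_n$. We have $n\le h-1$, and $e\in E(n)$ because $w_Z=y_Z$.

By $(\mathrm G_n)$, the alarmed players have pool points that yield a joint action $x$ with $x_C=z_C$ and $|x-w|\le\rho_{n+2}\le R/(4\kappa^2)$. Since $\operatorname{dist}(w,E_t)\ge R-\rho_k\ge R/2$,
$$|F_{t,C}(x)|\ge\frac R{2\kappa}-\frac R{4\kappa}>\rho_h\ge\rho_k .$$
By Lemma 3, except with probability $N\varepsilon$, the final set $C$ is not wrong.

**Step 2: the survey.** Assume $(\mathrm G_0),\dots,(\mathrm G_h)$ with $h\le k-2$. Step 1 gives
$$\operatorname{dist}(z_i,E^i)\le4\kappa\rho_h\quad\text{for all }z_i\in\mathcal L_{i,h}.\tag{C.1}$$

Fix $e\in E(h+1)$. By $(\mathrm G_h)$, each test has probability at least $m^{-N}$ of drawing trial actions within $\rho_{h+2}$ of $e_i$ for all awake $i$. In that case $|z-e|\le\rho_{h+1}$, so $|F_t(z)|\le2\kappa\rho_{h+1}\le\rho_h$ and every awake player passes. Hence, except with probability $M\varepsilon$,
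$$\operatorname{dist}(e_i,\mathcal L_{i,h})\le\rho_{h+2}\quad\text{for all }e\in E(h+1)\text{ and awake }i.\tag{C.2}$$

Now let $e\in E(h+1)$ and $\|w_i-e_i\|\le\rho_{h+1}$. By (C.2), the point of $\mathcal N_{i,h+3}$ nearest to $w_i$ is within $3\rho_{h+1}$ of $\mathcal L_{i,h}$, so it belongs to $\mathcal G_{i,h+1}$. By (C.1), all of $\mathcal G_{i,h+1}$ lies within $5\kappa\rho_h\le\rho_{h-1}$ of $E^i$, which gives the size bound. This proves $(\mathrm G_{h+1})$.

The survey therefore ends with $(\mathrm G_0),\dots,(\mathrm G_{k-1})$, and Step 1 applies to all settlement tests.

**Step 3: the settlement.** After the first test, some $e\in E$ satisfies $|y_C-e_C|\le4\kappa\rho_k$. In particular $E(k-1)\neq\emptyset$, so the lists $\mathcal L_{i,k-2}$ are nonempty by (C.2). Using (C.1) for the players who redraw, from then on
$$\operatorname{dist}(y_i,E^i)\le4\kappa\rho_k\ \ (i\in Z),\qquad\operatorname{dist}(y_i,E^i)\le4\kappa\rho_{k-2}\ \ (i\notin Z).\tag{C.3}$$

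Consider a later test with final set $C$. By Step 1, some $e\in E$ satisfies $|y_C-e_C|\le4\kappa\rho_{k-3}$. For $i\in C$, let $e_i'\in E^i$ be nearest to $y_i$. Then $\|e_i-e_i'\|\le8\kappa\rho_{k-3}\le\rho_{k-4}$. Since $k$ is a gap depth, $\|e_i-e_i'\|\le\rho_k$.

Together with (C.3), this gives $|y_C-e_C|\le5\kappa\rho_{k-2}$ and $e\in E(k-1)$. By (C.2), with probability at least $m^{-N}$ every failing player redraws within $\rho_k$ of $e_i$. We then have $\operatorname{dist}(y,E)\le5\kappa\rho_{k-2}$, and hence
$$|F_t(y)|\le6\kappa^2\rho_{k-2}\le\rho_{k-3}.\tag{C.4}$$
After that nobody fails, so $y$ no longer changes. The probability that this never happens in $H$ tests is at most $\varepsilon$.

The exceptional probabilities sum to at most
$$\big((kH+1)N+(k-1)M+1\big)\varepsilon\le(kH+1)(N+M)\varepsilon .\qquad∎$$

### C.2. Proof of Theorem 1

*Proof.* Fix $t_0$ and $1\le j\le\bar\jmath$, and put $E=E_{t_0}$. Suppose first that the environment keeps $d_H(E_t,E)\le Q^{-j}$ for all $t\ge t_0$. Call $y$ *$j$-good* if $\operatorname{dist}(y,E)\le Q^{1-j}/(2\kappa)$. We claim that, except with probability $T(N+M)\varepsilon$, all complete blocks starting at or after $t_0$ satisfy:

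(a) A block of level at least $j$ ends with a $j$-good incumbent.

(b) In a block of level below $j$ that starts with a $j$-good incumbent, everyone plays that incumbent throughout and keeps it. The error is at most $Q^{2-2j}$ per round.

For (a), consider the $J$ sweeps of depths $4Jj,4Jj-4,\dots,4J(j-1)+4$. At most $N$ of them contain a disturbance, since each such sweep wakes a new player. At most $N\binom M2$ of their depths fail to be gap depths, since the intervals $(\rho_k,\rho_{k-4}]$ are disjoint. As $N+N\binom M2<J$, some undisturbed sweep has a gap depth $k$. By Lemma 1, it ends with
$$\operatorname{dist}(y,E)\le5\kappa\rho_{k-2}\le5\kappa q^{-2}Q^{1-j}\le Q^{1-j}/(2\kappa).$$
All later settlement tests in the block have order at most $k-4$. By (C.4) nobody fails them, so $y$ is unchanged.

For (b), we have $\operatorname{dist}(y,E_t)\le Q^{1-j}/\kappa$, so $|F_t(y)|\le Q^{1-j}$. Every sweep of the block has $\rho_k\ge Q^{1-j}$, so nobody is disturbed.

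For a general environment, apply the claim to a modified one that repeats game $t_0$ from the first round in which $d_H(E_t,E)>Q^{-j}$. The two runs coincide before that round. Now take a union bound over the at most $T^2$ pairs $(t_0,j)$. With probability at least $1-\delta$, (a) and (b) hold inside every interval $I$, for every $1\le j\le\bar\jmath$ with $Q^{-j}\ge r_I$.

Fix $I$, and let $j^*$ be the largest $j\in\{0,\dots,\bar\jmath\}$ with $Q^{-j}\ge r_I$. Number the complete blocks in $I$ by $s=1,\dots,n$. Each round costs at most one, so the first block and the incomplete blocks cost at most $3B$.

For $j\le j^*$, exactly one in every $Q^{2j}$ consecutive blocks has level at least $j$. By (a) and (b), a block with $s>Q^{2j}$ therefore has level at least $j$ or costs at most $BQ^{2-2j}$. For $j=0$ this is trivial. It follows that:

- For each $j<j^*$, the blocks with $Q^{2j}<s\le Q^{2j+2}$ cost at most $BQ^2+BQ^4$.
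- The blocks with $s>Q^{2j^*}$ cost at most $nB(Q^{-2j^*}+Q^{2-2j^*})\le2Q^2|I|Q^{-2j^*}$.

Since $Q^{-2j^*}\le\max\{Q^2r_I^2,1/T\}$, the total is at most
$$3B+2Q^4B\bar\jmath+2Q^4|I|r_I^2+2Q^2\le3Q^4(\Lambda+|I|r_I^2).\qquad∎$$

### C.3. Proof of Theorem 2

*Proof.* If $P_T=0$, apply Theorem 1 to $[1,T]$. Otherwise let $r=(\Lambda P_T/T)^{1/3}$. Partition time by starting a new interval whenever the equilibrium set is more than $r$ from its value at the start of the current interval. There are at most $1+P_T/r$ intervals, each with $r_I\le r$. Summing Theorem 1 over them gives $3Q^4(\Lambda+\Lambda P_T/r+Tr^2)$, which is the stated bound. ∎

### C.4. A Useful Lemma

**Lemma 3.** *Consider a test of order $h$ with pools of size at most $m$, and let $C$ be the current set of calm or sleeping players. Suppose some nonempty coalitions are labelled wrong at the start of the test, and that supersets of wrong coalitions are wrong. Suppose that in every round in which $C$ is wrong, some choice of pool points by the alarmed players gives $|F_{t,C}|>\rho_h$. Then the probability that $C$ ends wrong and no sleeper sees a residual above $\rho_h$ is at most $N\varepsilon$.*

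*Proof.* Call a round a *hit* if $|F_{t,C}(x_t)|>\rho_h$. Given the past and the current game, a round in which $C$ is wrong is a hit with probability at least $m^{-N}$.

The set $C$ only shrinks, so on the event in question it is wrong throughout. Each hit then alarms a new player. Since $C$ ends nonempty, there are fewer than $N$ hits. Hence one of the $N$ consecutive segments of length $H/N$ has $C$ wrong throughout and contains no hit. This has probability at most $N(1-m^{-N})^{H/N}\le N\varepsilon$. ∎

## D. Analysis for Section 4

### D.1. Proof of Lemma 2

*Proof.* Drop the index $t$, and let $A$ be the complement of $C$. If $A=\emptyset$, take $w=z$ and use (2.1).

Otherwise put $\nu=\sqrt N\kappa$, $\lambda=1/(3\nu)$ and $D=\|z_C-x_C^\star\|\in[\Delta,\sqrt N\Delta]$. In the Euclidean norm, $v$ is $\nu$-Lipschitz and
$$\|F(x)\|\ge3\lambda\|x-x^\star\|.\tag{D.1}$$
Since projections are nonexpansive, for any vector $p_i$,
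$$x_i=\Pi_{\mathcal X_i}[x_i-v_i(x)-p_i]\quad\text{implies}\quad\|F_i(x)\|\le\|p_i\|.\tag{D.2}$$

**Case 1: $A$ is monotone.** By Brouwer's theorem there is $w=(z_C,w_A)$ with
$$w_A=\Pi_{\mathcal X_A}\big[w_A-v_A(w)-\lambda(w_A-x_A^\star)\big].$$
Add the variational inequalities for $w_A$ and $x_A^\star$, and then use monotonicity:
$$\begin{aligned}\lambda\|w_A-x_A^\star\|^2&\le\langle v_A(x^\star)-v_A(w),\,w_A-x_A^\star\rangle\\&\le\langle v_A(x^\star)-v_A(z_C,x_A^\star),\,w_A-x_A^\star\rangle\le\nu D\|w_A-x_A^\star\|.\end{aligned}$$
Hence $\|w_A-x_A^\star\|\le3\nu^2D$. By (D.2), $\|F_A(w)\|\le\lambda\|w-x^\star\|$. Thus (D.1) gives $\|F_C(w)\|\ge2\lambda\|w-x^\star\|\ge2\lambda D$.

**Case 2: $C$ is monotone.** By Brouwer's theorem there is $\bar x$ with
$$\bar x=\Pi_{\mathcal X}\big[\bar x-v(\bar x)-\lambda(\bar x_C-z_C,\,0_A)\big].$$
By (D.1) and (D.2),
$$3\|\bar x-x^\star\|\le\|\bar x_C-z_C\|\le\|\bar x-x^\star\|+D .$$
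Therefore $\|\bar x-x^\star\|\le D/2$, and so $\|\bar x_C-z_C\|\ge D/2$.

Put $w=(z_C,\bar x_A)$ and $G(x_C)=v_C(x_C,\bar x_A)+\lambda(x_C-z_C)$. The map $G$ is $\lambda$-strongly monotone and $(\nu+\lambda)$-Lipschitz. The point $\bar x_C$ solves its variational inequality, and $G(z_C)=v_C(w)$. Lemma 4 gives
$$\|F_C(w)\|\ge\frac{\lambda}{1+\nu+\lambda}\cdot\frac D2\ge\frac D{12\nu^2}.$$

In both cases $|w-x^\star|\le3\nu^2\sqrt N\Delta\le\gamma\Delta$ and $|F_C(w)|\ge\Delta/(12\nu^2\sqrt N)=\Delta/\gamma$. ∎

### D.2. Proof of Theorem 3

*Proof.* Let $e$ be the equilibrium in the first round of the current block.

**One stage.** Suppose stage $k$ starts with $|y-e|\le\rho_k$, and that $|x_t^\star-e|\le\rho_{k+3}$ throughout the stage. We show that it ends with $|y-e|\le\rho_{k+1}$, except with probability $((H+1)N+1)\varepsilon$.

Every joint trial action satisfies $|z-e|\le3\rho_k$. In a test of order $h\in\{k+2,k+3\}$, call $C$ wrong if $|z_C-e_C|>4\gamma\rho_h$. For a wrong $C$, the quantity $\Delta$ of Lemma 2 satisfies $3\gamma\rho_h<\Delta\le4\rho_k$. The witness therefore has $|w-y|\le(4\gamma+2)\rho_k$.

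Round the alarmed players' components of $w$ to $\mathcal N_{i,k+4}$. The resulting points lie in their pools, because $4\gamma+3\le q$. At the rounded point, $|F_{t,C}|>3\rho_h-\kappa\rho_{k+4}\ge\rho_h$. By Lemma 3, except with probability $N\varepsilon$, every player who passes has
$$\|z_i-e_i\|\le4\gamma\rho_h\le\rho_{k+1}.$$

It remains to show that every player passes some test. Those who pass the first test are within $4\gamma\rho_{k+3}$ of $e_i$. In each later test, with probability at least $m^{-N}$ all the others draw the net point nearest to $e_i$. Then $|F_t(z)|\le5\kappa\gamma\rho_{k+3}\le\rho_{k+2}$, and everyone passes. This fails to occur with probability at most $\varepsilon$.

Adaptive environments are handled by the modification used in Appendix C.2. By a union bound, with probability at least $1-\delta$ the implication holds for all complete stages. We work on this event.

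**One block.** Let $a_b=|y-e|$ at the start of block $b$. Let $p_b$ be the path length from its first round to the first round of the next block, or to round $T$ for the last block. Stage $k$ keeps all actions and incumbents within $\rho_{k-1}$ of its starting incumbent. The rest of the block therefore stays within $2\rho_{k-1}$ of that point.

Until the first alarm of the block, everyone plays the initial incumbent $y$. If that alarm occurs in stage $k$, then $\rho_{k+3}<|F_t(y)|\le\kappa(a_b+p_b)$. Whether or not an alarm occurs, every round of the block thus satisfies
$$|x_t-x_t^\star|\le3q^4\kappa\,(a_b+p_b).\tag{D.3}$$

For a complete block, let $k'$ be the first stage with $\rho_{k'+3}<p_b$, or $k'=K$ if there is none. Initially $|y-e|\le1=\rho_0$. By induction, $|y-e|\le\rho_{k'}$ after the first $k'$ stages, and so $|y-e|\le3q\rho_{k'}$ at the end of the block. Since $\rho_{k'}\le\max\{q^3p_b,1/T\}$,
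$$a_{b+1}\le4q^4(p_b+1/T).\tag{D.4}$$

By Cauchy–Schwarz, $\sum_bp_b^2\le BS_T$. Combining this with (D.3), (D.4) and $a_1\le1$ gives $\text{Dist-Err}=O(B+B^2S_T)$. Finally, $B=O(\log^3(T/\delta))$. ∎

### D.3. A Useful Lemma

The following bound is standard (Facchinei & Pang, 2003).

**Lemma 4.** *Let $G$ be $\lambda$-strongly monotone and $L'$-Lipschitz on a compact convex set, and let $\bar x$ solve its variational inequality. For every feasible $z$, the vector $f=z-\Pi[z-G(z)]$ satisfies $\lambda\|z-\bar x\|\le(1+L')\|f\|$.*

*Proof.* Put $p=z-f$. We have $\langle G(z)-f,p-\bar x\rangle\le0\le\langle G(\bar x),p-\bar x\rangle$. Subtracting gives $\langle G(z)-G(\bar x)-f,\,z-\bar x-f\rangle\le0$. Expanding yields $\lambda\|z-\bar x\|^2\le(1+L')\|z-\bar x\|\|f\|$. ∎

## E. Analysis for Section 5

### E.1. Imitation Games

Let $\mathcal Y$ be one action set or a product of two. Suppose a Lipschitz map $f$ satisfies, for some $e\in\mathcal Y$ and $c>0$,
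$$z-f(z)\in\mathcal Y,\qquad f(e)=0,\qquad\|f(z)\|\ge c\|z-e\|\quad\text{for all }z\in\mathcal Y.\tag{E.1}$$
Assign a pair of players to each factor $k$. One chooses $z_k$ at cost $\frac12\|z_k-z_k'\|^2$. The other chooses $z_k'$ at cost $\frac12\|z_k'-z_k+f_k(z)\|^2$.

Each cost is convex in the player's own action. The projections in the residual are inactive, so
$$F=v=\big(z-z',\ z'-z+f(z)\big).$$
Hence $\|z-e\|\le2\|F\|/c$ and $\|z'-e\|\le\|z-e\|+\|F\|$. The unique equilibrium is $(e,e)$, and Assumptions 1 and 2 hold with constants depending only on $c$ and the Lipschitz constant of $f$. The feedback of pair $k$ is determined by its own actions and $f_k(z)$.

### E.2. Proof of Theorem 4

*Proof.* It suffices to treat $N=4$, since further players can be given the cost $x_i^2/2$. We use imitation games on $\mathcal Y=[-\frac12,\frac12]^2$, with $z=(a,b)$.

**The field near equilibrium.** Let $0<r\le1/16$, $\omega\in[-1,1]$, $e=(r,0)$ and $s=a-r$. If $s>0$, let $\tau(a,b)$ be $b/s$ clipped to $[-1,2]$. Otherwise let $\tau(a,b)=0$. Define
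$$g_1=-(|a|-r)_+\cos\big(\pi(\tau-\omega)\big),\qquad g_2=\big|b-(\omega+\tfrac12)s\big|-\tfrac s2 .$$

On $s>0$, the partial derivatives of $g_1$ are bounded by $1+2\pi$. Also, $g_1$ tends to zero from both sides of $s=0$. Thus $g$ is Lipschitz with an absolute constant.

Apart from $e$, the zeros of $g_2$ are the two rays $b=\omega s$ and $b=(\omega+1)s$ with $s>0$. We have $g_1=-s$ on the first ray and $g_1=s$ on the second. So $e$ is the only zero of $g$.

As functions of $(s,b)$, both $g$ on $\{s\ge0\}$ and $g_2$ on $\{s\le0\}$ are positively homogeneous, independent of $r$, and nonzero away from the origin. They are jointly continuous in $(s,b,\omega)$. By compactness, $\|g(z)\|\ge c\|z-e\|$ for an absolute $c>0$.

**Turning the field outward.** The function $g_2$ is negative between the rays and positive outside them. Traverse a circle enclosing $e$ counterclockwise. At the first ray, $g$ enters the lower half-plane through the negative horizontal axis. At the second, it leaves through the positive horizontal axis. Its winding number is therefore one.

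Identify $\mathbb R^2$ with $\mathbb C$. On the annulus $\frac18\le\|z\|\le\frac14$ we can then write
$$g(z)=\|g(z)\|\frac z{\|z\|}\exp(\mathrm i\psi(z))$$
with $\psi$ real and continuous. There $\|g\|\ge c/16$, so $\psi$ can be chosen bounded and Lipschitz with absolute constants.

Define $\tilde g=g$ on $\|z\|\le\frac18$. On the annulus, define $\tilde g$ by replacing $\psi$ with $(2-8\|z\|)\psi$. For $\|z\|\ge\frac14$, put $\tilde g=\|g\|z/\|z\|$. Then $\tilde g$ is Lipschitz with an absolute constant, and $\|\tilde g\|=\|g\|$.

Let $f^+_\omega=c_0\tilde g$, where the absolute constant $c_0>0$ ensures $\|f^+_\omega\|\le\frac14$ on $\mathcal Y$. If $\|z\|\le\frac14$, then $z-f^+_\omega(z)$ has norm at most $\frac12$. Otherwise it lies on the segment from $0$ to $z$. So (E.1) holds. It also holds, with zero $(-r,0)$, for the mirror image
$$f^-_\omega(a,b)=\big(-f^+_{\omega,1}(-a,b),\ f^+_{\omega,2}(-a,b)\big).$$

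For a sign $\sigma$ and $\|z\|\le\frac18$,
$$f^\sigma_{\omega,1}(z)=c_0(|a|-r)_+\,\xi,\qquad\xi=-\sigma\cos\big(\pi(\tau(\sigma a,b)-\omega)\big).\tag{E.2}$$
If $\omega$ is uniform on $[-1,1]$, the law of $\xi$ depends on neither $z$ nor $\sigma$.

**The sequence of games.** Put $\ell=\lceil(T/P)^{2/3}\rceil$, $r=1/(16\sqrt\ell)$ and $n=\lfloor T/\ell\rfloor$. Form $n$ epochs of length $\ell$, each with an independent uniform sign $\sigma$. Leftover rounds keep the last sign. Round $t$ uses the imitation game of $f^\sigma_{\omega_t}$, with independent uniform $\omega_t$. Then
$$P_T\le2rn\le P,\qquad n\ge T^{1/3}P^{2/3}/4 .$$

Fix an epoch, and condition on the earlier epochs and on all the players' random bits. Define $\xi_t$ by the formula in (E.2) in every round, wherever $z_t$ lies. Given $\sigma$ and the past, $\xi_t$ always has the same law. The sequence $(\xi_t)$ is therefore independent of $\sigma$.

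Let $\hat a_t$ be the $a$-coordinate that the first pair would play if, throughout the epoch, its feedback were computed with $c_0(|\hat a_t|-r)_+\xi_t$ in place of $f_1$. The sequence $(\hat a_t)$ is also independent of $\sigma$.

If $\|z_t\|\le\frac18$ throughout the epoch, then $a_t=\hat a_t$ by induction. Otherwise some round has $\|z_t-(\sigma r,0)\|\ge\frac1{16}$, and its error is at least $2^{-9}$. The error of the epoch is thus at least
$$\min\Big\{2^{-9},\ \sum_t(\hat a_t-\sigma r)^2\Big\}.$$
For every $(\hat a_t)$, at least one value of $\sigma$ makes the sum at least $\ell r^2=2^{-8}$. Each epoch therefore has expected error at least $2^{-10}$. Summing over epochs gives the bound on average over the random sequence, and hence for some fixed sequence. ∎

### E.3. Proof of Corollary 1

*Proof.* The upper bounds follow from Theorems 2 and 3 with $\delta=1/T$, since the error never exceeds $T$. Theorem 4 gives the lower bound for $N\ge4$. For $N\le3$, use the costs $\frac12(x_i-\sigma_t/2)^2$. Draw independent uniform signs $\sigma_t$ in the first $\lfloor P\rfloor$ rounds, and keep the last one afterwards. Then $P_T\le P$, and the expected error is at least $\lfloor P\rfloor/4$. ∎

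### E.4. Proof of Proposition 3

*Proof.* Let $\mathcal Y$ be the ball of radius $\frac12$ in $\mathbb R^d$, and draw $e$ uniformly from the ball of radius $\frac1{32}$. Let $\Pi_0$ be the projection onto the ball of radius $\frac1{64}$. All three balls are centered at the origin. Let $\alpha(z)$ and $\beta(z)$ be $2-8\|z\|$ and $2-16\|z\|$, each clipped to $[0,1]$.

Draw independent skew-symmetric matrices $\Omega_t$ of operator norm at most $\pi$, such that $\exp(\Omega_t)$ is uniform on $SO(d)$. Use the imitation game of
$$f_t(z)=\exp\big(\alpha(z)\Omega_t\big)\,\Pi_0[z-\beta(z)e].$$
This map has an absolute Lipschitz constant and satisfies $\|f_t(z)\|=\min\{\|z-e\|,\frac1{64}\}$. It points radially outward when $\|z\|\ge\frac14$. Hence (E.1) holds.

Suppose $\|z-e\|\ge\frac1{64}$. If $\|z\|\ge\frac18$, then $f_t(z)$ does not involve $e$. If $\|z\|\le\frac18$, it is uniform on the sphere of radius $\frac1{64}$. So, up to and including the first action within $\frac1{64}$ of $e$, play can be coupled with a process that is independent of $e$.

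Each action of that process is within $\frac1{64}$ of $e$ with probability at most $2^{-d}$. With probability at least $\frac12$, each of the first $\min\{T,2^{d-1}\}$ rounds therefore has error at least $2^{-12}$. Averaging gives a fixed sequence with the stated expected error. ∎
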